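\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,times,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Online Boosting with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online boosting for convex losses with $N$ weak learners and $k$ noisy loss evaluations per round. We give an algorithm that works for every $k$, including the standard bandit case $k=1$, and a matching lower bound. For weak learners with regret of order $\sqrt T$, the optimal regret is $T/\sqrt N+\sqrt T+T^{3/4}/k^{1/4}$, up to constants when $k=1$ and up to a factor $\log^{1/4}T$ in general. The best previous guarantee for convex losses was $O(T^{3/4})$, using $\sqrt T$ evaluations per round.
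\end{abstract}

\section{Introduction}

Boosting builds an accurate predictor from many copies of a weak learning algorithm. In its online form for regression \cite{BHKL}, the weak learner handles linear losses and approximately competes with a class $\F$. The booster has to handle convex losses and compete with the convex hull of $\F$.

Brukhim and Hazan \cite{BH} extended this theory to a learner that sees only noisy values of the loss. Suppose that predictions lie in a $d$-dimensional set of diameter $D$, the losses are $L$-Lipschitz and bounded by $M$, and the weak learner has advantage $\gamma$ and regret $R$ on unit-norm linear losses. Their main theorem (\cite{BH}, Theorem 9) bounds the regret of a booster with $N$ weak learners and smoothing radius $\delta$ by
\begin{equation}\label{eq:BH}
\frac{2dLD^2T}{\delta\gamma^2N}+\frac{dMR}{\gamma\delta}+2\delta LT .
\end{equation}
For $R\asymp\sqrt T$ this is of order $T^{3/4}$ when $N=\sqrt T$, and it does not improve for larger $N$. The algorithm is a Frank-Wolfe cascade that evaluates the loss once at each of its $N$ stages. Its demand for feedback therefore grows with the horizon, and it cannot run in the standard bandit model. Hazan and Singh \cite{HS} later obtained regret $T^{3/4}$ from one evaluation per round, but only for linear losses and with $N=T$.

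The purpose of the cascade is to keep the loss given to a randomized weak learner from depending on that learner's current output. We achieve this in a different way. In each round, a random half of the learners forms the prediction, and only the other half is trained on the resulting feedback. The averages of the two halves are within $O(1/\sqrt N)$ of each other, so one gradient estimate serves the whole ensemble. Any further evaluations can then be spent on making that estimate more accurate.

\paragraph{Our results} Let $k$ be the number of loss evaluations per round.
\begin{itemize}
\item \textbf{Boosting with any number of evaluations.} For every $k\ge1$, Algorithm \ref{alg:bandit} has expected regret
\begin{equation}\label{eq:rate}
\tilde O\left(\frac{LDT}{\gamma\sqrt N}+\frac{LR}{\gamma}+\sqrt{\frac{dLMRT}{\gamma\sqrt k}}\right)
\end{equation}
on a well-rounded prediction set (Theorem \ref{thm:main}). In the feedback model of \cite{BH} the same bound holds on every compact convex set (Proposition \ref{prop:outside}). There is no logarithmic factor when $k=1$. Thus one evaluation gives the rate that previously took $\sqrt T$ evaluations, and more evaluations reduce the regret as far as $\tilde O(\sqrt T)$. We also remove the assumption of \cite{BH} that projecting a prediction never increases its loss.

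\item \textbf{Matching lower bounds.} On the Euclidean ball, with $M\ge LD$ and $R\ge\gamma D\sqrt T$, each term of \eqref{eq:rate} is necessary for every booster, in its dependence on all the parameters (Theorem \ref{thm:lower}). For smooth losses we obtain a smaller third term, and prove that it is optimal as well (Theorems \ref{thm:smooth} and \ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Online boosting with bandit feedback when $R\asymp\sqrt T$, showing only the dependence on $T$ and $k$. In the last three rows, more weak learners would not improve the rate.}
\medskip
\def\arraystretch{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Losses & Evaluations & Weak learners & Regret\\
\hline
Brukhim--Hazan \cite{BH} & convex & $\sqrt T$ & $\sqrt T$ & $O(T^{3/4})$\\
Hazan--Singh \cite{HS} & linear & $1$ & $T$ & $O(T^{3/4})$\\
\textbf{This work} (Thm.~\ref{thm:main}) & convex & $1$ & $\sqrt T$ & $\Theta(T^{3/4})$\\
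\textbf{This work} (Thm.~\ref{thm:main}) & convex & $k\le T$ & $\sqrt{kT}$ & $\tilde\Theta(T^{3/4}k^{-1/4})$\\
\textbf{This work} (Thm.~\ref{thm:smooth}) & smooth convex & $2\le k\le\sqrt T$ & $(kT)^{2/3}$ & $\tilde\Theta(T^{2/3}k^{-1/3})$\\
\hline
\end{tabular}
\end{table}

\paragraph{Paper outline} After a review of related work, Section \ref{sec:grad} presents the booster with access to one stochastic gradient per round. Section \ref{sec:bandit} turns to bandit feedback and gives the main theorem. Section \ref{sec:lower} gives the lower bounds. The supporting lemmas and propositions are proved in the appendix.

\subsection{Related work}

\paragraph{Online boosting.} Beygelzimer, Hazan, Kale and Luo \cite{BHKL} introduced online gradient boosting with full information. They observed that one copy of a deterministic learner suffices for competing with the convex hull, and proved an $\Omega(T/N)$ lower bound for randomized learners and smooth losses. Proposition \ref{prop:learners} adapts their idea of hiding the target in noisy weak predictions. Scaling an average of weak predictions by $1/\gamma$ and projecting it appears in \cite{BCHM}. Hazan and Singh \cite{HS} obtained the first two terms of \eqref{eq:rate} with full information, and regret of order $TN^{-1/4}+\sqrt{RT}$ for linear bandits. They handle the projection with a distance penalty. We use a form of this device due to Cutkosky and Orabona \cite{CO}. Recently, Noarov and Roth \cite{NR} gave a booster for probabilistic forecasting that uses a single weak learner.

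\paragraph{Projection-free OCO.} The closest algorithm to ours is that of Hazan and Minasyan \cite{HM} for online convex optimization (OCO). They average independent samples of Follow the Perturbed Leader and update with the gradient at the average. Our random split, which is inspired by cross-fitting in statistics \cite{Cher}, lets such averaging work for black-box learners with internal state. Sharp tradeoffs between regret and calls to an offline linear optimization oracle were recently obtained in \cite{Agg,WGKT}.

\paragraph{Bandit convex optimization.} We use the gradient estimator of Flaxman, Kalai and McMahan \cite{FKM}. Without noise, two evaluations per round give $O(\sqrt T)$ regret \cite{ADX}. Without examples, one noisy evaluation gives $\tilde O(d^{3/2}\sqrt T)$ regret \cite{BJLR}. Our lower bound shows that the latter rate cannot be extended to boosting, even when $d=1$.

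Saha, Natarajan, Netrapalli and Jain \cite{SNNJ} proved upper and lower bounds of order $T^{3/4}$ for high-dimensional parametric models with scalar predictions and one evaluation. Their lower bound concerns learners that predict with a member of the reference class, which a booster need not do. Like them, we divide the horizon among many independent examples. On each example we use losses that are hard to distinguish from any query point, an idea of Shamir \cite{Sha}, and we analyze them with the van Trees inequality \cite{GL}.

\section{Online Boosting with One Stochastic Gradient}\label{sec:grad}

Let $\Y\subset\reals^d$ be a compact convex set that contains the origin and has diameter at most $D$. Norms are Euclidean, $\B$ is the closed unit ball, and $\Pi_\Y$ is the Euclidean projection onto $\Y$. Let $\F\subseteq\Y^\X$ be a reference class, with convex hull $\CH(\F)$.

In round $t=1,\dots,T$, an adversary who has seen the earlier rounds picks an example $x_t\in\X$ and a convex $L$-Lipschitz loss $\ell_t:\Y\to\reals$. The learner sees $x_t$, commits to a prediction $y_t\in\Y$, and then receives feedback. Its expected regret to a fixed $f\in\CH(\F)$ is
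\[
\Reg(f)=\E\Big[\sum_{t=1}^T\ell_t(y_t)-\sum_{t=1}^T\ell_t(f(x_t))\Big],
\]
which never exceeds $LDT$.

\begin{definition}\label{def:weak}
Let $\gamma,R>0$. Consider an algorithm $\A$ that in round $t$ reads $x_t$, outputs $h_t\in\Y$, and then reads a loss vector $c_t\in\B$. It is a \textbf{$(\gamma,R)$-weak learner} for $\F$ if
\[
\E\Big[\sum_{t=1}^T\ip{c_t}{h_t-\gamma f(x_t)}\Big]\le R\qquad\text{for every }f\in\F,
\]
whenever each $(x_t,c_t)$ is a function of $h_1,\dots,h_{t-1}$ and of randomness independent of that of $\A$.
\end{definition}

By linearity the inequality extends to $f\in\CH(\F)$. This is the weak learner of \cite{BH}, normalized so that $R_\A(T,\sigma)=\sigma R$ in their notation, and with the adversary allowed to adapt to past outputs as in \cite{BCHM}. A learner whose guarantee covers only fixed sequences can be converted to this form with the same $\gamma$ and $R$, at the cost of a factor of up to $T$ in running time (Lemma \ref{lem:replay}). No conversion is needed if the learner is deterministic, or if it keeps no randomness from one prediction to the next.

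In this section the feedback comes from a gradient oracle, which is called once per round. We allow the oracle a small bias, for use in Section \ref{sec:bandit}.

\begin{assumption}\label{as:oracle}
When called at $p_t\in\Y$, the oracle returns a vector $g_t$ that is a function of $\ell_t$, $p_t$ and fresh randomness. There is a vector $\mu_t$, determined by $\ell_t$ and $p_t$, such that
\[
\|g_t\|\le\tau,\qquad\|\mu_t\|\le L,\qquad\|\E_t[g_t]-\mu_t\|\le b .
\]
Here $\E_t$ is the expectation conditioned on everything that precedes the call, including $\ell_t$.
\end{assumption}

\subsection{Algorithm and Analysis}

The algorithm keeps an even number $N$ of independent copies of the weak learner, arranged in pairs. In each round one member of every pair is chosen to predict, and the other is trained. The scaled average of the predictions may lie outside $\Y$, in which case it is projected. The training signal then includes an outward normal vector, which accounts for the cost of the projection.

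\begin{algorithm}[H]
\caption{Online Boosting by Random Splitting}\label{alg:split}
\begin{algorithmic}[1]
\STATE Input: $(\gamma,R)$-weak learners $\A_1,\dots,\A_N$, a gradient oracle, and the bounds $L,\tau$.
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$, and obtain the output $h_{t,i}$ of each $\A_i$ on $x_t$.
\STATE Form $S_t$ by choosing one index from each pair $\{2j-1,2j\}$, uniformly and independently.
\STATE Set $z_t=\frac{2}{\gamma N}\sum_{i\in S_t}h_{t,i}$ and $p_t=\Pi_\Y(z_t)$.
\STATE Set $n_t=(z_t-p_t)/\|z_t-p_t\|$, or $n_t=0$ if $z_t=p_t$.
\STATE Predict $y_t=p_t$, and call the oracle at $p_t$ to obtain $g_t$.
\STATE Pass $c_{t,i}=0$ to $\A_i$ if $i\in S_t$, and pass $c_{t,i}=(g_t+Ln_t)/(\tau+L)$ if $i\notin S_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:grad}
Suppose that Assumption \ref{as:oracle} holds with $b=0$ and with $\mu_t$ a subgradient of $\ell_t$ at $p_t$. Then for every $f\in\CH(\F)$, Algorithm \ref{alg:split} satisfies
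\[
\Reg(f)\le\frac{3LDT}{\gamma\sqrt N}+\frac{2(\tau+L)R}{\gamma}.
\]
If $\gamma=1$, the losses are $\beta$-smooth and $\mu_t=\nabla\ell_t(p_t)$, then the first term can be replaced by $\beta D^2T/N$.
\end{theorem}

When $\gamma=1$ we have $z_t\in\Y$, so no projection takes place. Taking $\F$ to be the constant functions, the second statement gives the projection-free bound of \cite[Proposition 5]{BH}, up to constants, with one stochastic gradient per round instead of $N$. For exact gradients and Follow the Perturbed Leader, this bound is due to \cite{HM}.

The analysis uses the scaled average of the learners that are trained,
\[
z_t'=\frac{2}{\gamma N}\sum_{i\notin S_t}h_{t,i}.
\]
No learner receives a loss that depends on its own current output. The weak learning guarantee therefore applies, and it controls the regret of $z_t'$.

\begin{lemma}\label{lem:weak}
Under Assumption \ref{as:oracle}, for every $f\in\CH(\F)$,
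\[
\E\Big[\sum_{t=1}^T\ip{g_t+Ln_t}{z_t'-f(x_t)}\Big]\le\frac{2(\tau+L)R}{\gamma}.
\]
\end{lemma}

Passing from $z_t'$ to $z_t$, and from $z_t$ to $p_t$, gives the following bound.

\begin{proposition}\label{prop:linear}
Under Assumption \ref{as:oracle}, for every $f\in\CH(\F)$,
\[
\E\Big[\sum_{t=1}^T\ip{\mu_t}{p_t-f(x_t)}\Big]\le\frac{3LDT}{\gamma\sqrt N}+\frac{2(\tau+L)R}{\gamma}+\frac{(1+\gamma)DbT}{\gamma}.
\]
\end{proposition}

Neither statement uses the choice $y_t=p_t$. Both remain valid if $y_t$ is any function of $p_t$ and the oracle's randomness.

\subsection{Proof of Theorem \ref{thm:grad}}

\begin{proof}
The first statement follows from Proposition \ref{prop:linear} and the subgradient inequality. For the second, $y_t=p_t=z_t$ and $n_t=0$, so
\[
\ell_t(y_t)-\ell_t(f(x_t))\le\ip{\mu_t}{z_t'-f(x_t)}+\ip{\nabla\ell_t(z_t)}{z_t-z_t'}.
\]
Since $\E_t[g_t]=\mu_t$, Lemma \ref{lem:weak} bounds the expected sum of the first terms by $2(\tau+L)R$. By Lemma \ref{lem:split}, the pair $(z_t,z_t')$ is exchangeable given $\ell_t$, and
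\[
\E\ip{\nabla\ell_t(z_t)}{z_t-z_t'}=\frac12\E\ip{\nabla\ell_t(z_t)-\nabla\ell_t(z_t')}{z_t-z_t'}\le\frac\beta2\E\|z_t-z_t'\|^2\le\frac{\beta D^2}{N}.\qedhere
\]
\end{proof}

\section{Online Boosting with Bandit Feedback}\label{sec:bandit}

\subsection{Setting}\label{sec:setting}

After committing to $y_t$, the learner observes $\tilde\ell_t(y)=\ell_t(y)+w$ at $k$ points $y\in\Y$, the first of which is $y_t$. For $k=1$ this is the standard bandit model. Each evaluation has its own independent zero-mean noise $w$, and we assume $|\ell_t|\le M$ and $|w|\le M$.

To keep the evaluations inside $\Y$ we use a known ball $y_0+r\B\subseteq\Y$, as in \cite{FKM}. Define
\begin{equation}\label{eq:params}
\kappa=\frac Dr,\qquad
\lambda=\min\bigg\{\sqrt k,\ 1+\sqrt{2\ln\Big(2+\frac{(1+\gamma)DT}{R}\Big)}\bigg\},\qquad
Q=\frac{\kappa\lambda dMR}{\gamma\sqrt k}.
\end{equation}
We always have $\kappa\ge2$, with equality for a ball of diameter $D$. Also $\lambda\ge1$, with equality when $k=1$.

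\subsection{From Loss Values to a Gradient Oracle}

The oracle rests on the following consequence of the divergence theorem.

\begin{lemma}[\cite{FKM}, Lemma 2.1]\label{lem:fkm}
Let $\ell$ be Lipschitz on $q+\delta\B$. If $v$ is uniform on the unit sphere and $\omega$ is uniform in $q+\delta\B$, then $\E[\frac d\delta\ell(q+\delta v)v]=\E[\nabla\ell(\omega)]$.
\end{lemma}

Averaging $k$ such estimates reduces their typical norm but not their largest possible norm, and the weak learner's regret scales with the latter. We therefore clip the average. Given a center $q_t$ and independent uniform unit vectors $v_t^1,\dots,v_t^k$, set
\begin{equation}\label{eq:estimator}
\bar g_t=\frac{d}{\delta k}\sum_{j=1}^k\tilde\ell_t(q_t+\delta v_t^j)\,v_t^j,\qquad
g_t=\Pi_{\tau\B}(\bar g_t),\qquad
\tau=L+\frac{2\lambda dM}{\delta\sqrt k}.
\end{equation}

\begin{lemma}\label{lem:estimator}
Let $q_t$ be a function of $p_t$ such that the ball $q_t+\delta\B$ lies in the domain of $\ell_t$ and within distance $\Delta$ of $p_t$. Let $\mu_t$ be the average of $\nabla\ell_t$ over this ball. Then, for every $u\in\Y$:
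\begin{enumerate}
\item The estimator \eqref{eq:estimator} satisfies Assumption \ref{as:oracle} with $b=\frac{2dM}{\delta\sqrt k}\cdot\frac{R}{(1+\gamma)DT}$.
\item If $y\in\Y$ is within distance $\Delta$ of every point of the ball, then $\ell_t(y)-\ell_t(u)\le\ip{\mu_t}{p_t-u}+2L\Delta$.
\item If $\ell_t$ is $\beta$-smooth, then $\ell_t(p_t)-\ell_t(u)\le\ip{\mu_t}{p_t-u}+\beta\Delta^2/2$.
\end{enumerate}
\end{lemma}

\subsection{Algorithm and Analysis}

The bandit algorithm moves $p_t$ slightly toward $y_0$ and evaluates the loss on a small sphere around the resulting point. Its prediction is one of the evaluation points.

\begin{algorithm}[H]
\caption{Online Boosting with $k$-Point Bandit Feedback}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE Input: $(\gamma,R)$-weak learners $\A_1,\dots,\A_N$, the budget $k$, and a radius $\delta\in(0,r]$.
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$, and compute $S_t$, $p_t$ and $n_t$ as in Algorithm \ref{alg:split}.
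\STATE Set $q_t=(1-\delta/r)p_t+(\delta/r)y_0$, and draw independent uniform unit vectors $v_t^1,\dots,v_t^k$.
\STATE Predict $y_t=q_t+\delta v_t^1$.
\STATE Observe $\tilde\ell_t(q_t+\delta v_t^j)$ for $j=1,\dots,k$, and compute $g_t$ by \eqref{eq:estimator}.
\STATE Pass $c_{t,i}=0$ to $\A_i$ if $i\in S_t$, and pass $c_{t,i}=(g_t+Ln_t)/(\tau+L)$ if $i\notin S_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main]\label{thm:main}
In the setting of Section \ref{sec:setting}, let $N$ be even, let $k\ge1$, and set $\delta=\kappa^{-1}\min\{D,\sqrt{3Q/(LT)}\}$. Then Algorithm \ref{alg:bandit} evaluates the losses only in $\Y$, and for every $f\in\CH(\F)$,
\[
\Reg(f)\le\frac{3LDT}{\gamma\sqrt N}+\frac{4LR}{\gamma}+7\sqrt{\frac{\kappa\lambda\,dLMRT}{\gamma\sqrt k}} .
\]
The same bound holds if the learner is charged the average loss of its $k$ evaluation points.
\end{theorem}

The factor $\kappa$ comes only from keeping the evaluations feasible. The bound \eqref{eq:BH} is proved in a model where evaluations are separate from the prediction and may fall outside $\Y$. In that model $\kappa$ is not needed.

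\begin{proposition}\label{prop:outside}
Suppose that the losses are convex, $L$-Lipschitz and bounded by $M$ on $\Y+\delta\B$, and that the learner may evaluate them at any $k$ points of this set. Then Algorithm \ref{alg:bandit}, modified to use $q_t=y_t=p_t$, needs no inner ball and satisfies, for every $f\in\CH(\F)$,
\[
\Reg(f)\le\frac{3LDT}{\gamma\sqrt N}+\frac{4LR}{\gamma}+\frac{6\lambda dMR}{\gamma\delta\sqrt k}+2\delta LT .
\]
\end{proposition}

To compare this with \eqref{eq:BH}, note that the first and last terms there sum to at least $4\sqrt d\,LDT/(\gamma\sqrt N)$. Also, $LR/\gamma$ is at most the middle term of \eqref{eq:BH}, unless that bound exceeds the trivial bound $2MT$. So already for $k=1$ our guarantee is at least as good, up to a constant. With the same number $k=N$ of evaluations as \cite{BH}, the term $dMR/(\gamma\delta)$ shrinks by a factor of order $\sqrt N/\lambda$.

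For smooth losses it is better to predict $p_t$ itself. We do not use the value observed there, so in the setting of Section \ref{sec:setting} the next result takes $k+1$ evaluations, all inside $\Y$.

\begin{theorem}\label{thm:smooth}
Suppose in addition that the losses are $\beta$-smooth. Run Algorithm \ref{alg:bandit} with the prediction $y_t=p_t$ and with $\delta=\kappa^{-1}\min\{D,(6Q/(\beta T))^{1/3}\}$. Then for every $f\in\CH(\F)$,
\[
\Reg(f)\le\frac{3LDT}{\gamma\sqrt N}+\frac{4LR}{\gamma}+\frac{6Q}{D}+5(\beta T)^{1/3}\Big(\frac{\kappa\lambda\,dMR}{\gamma\sqrt k}\Big)^{2/3}.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Proposition \ref{prop:linear} and Lemma \ref{lem:estimator}(1), together with $2\lambda+1\le3\lambda$, give
\begin{equation}\label{eq:master}
\E\Big[\sum_{t=1}^T\ip{\mu_t}{p_t-f(x_t)}\Big]\le\frac{3LDT}{\gamma\sqrt N}+\frac{4LR}{\gamma}+\frac{6\lambda dMR}{\gamma\delta\sqrt k},
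\end{equation}
provided that the ball $q_t+\delta\B$ lies in the domain of the loss. Every point of this ball has the form $(1-\delta/r)p_t+(\delta/r)y'$ with $y'\in y_0+r\B\subseteq\Y$. The ball therefore lies in $\Y$, and within distance $\Delta:=\kappa\delta$ of $p_t$. Its diameter is $2\delta\le\Delta$, so Lemma \ref{lem:estimator}(2) applies to each evaluation point, including $y_t$. Combining it with \eqref{eq:master},
\[
\Reg(f)\le\frac{3LDT}{\gamma\sqrt N}+\frac{4LR}{\gamma}+\frac{6Q}{\Delta}+2L\Delta T,
\]
and the same holds for the average over the evaluation points.

If $\Delta=\sqrt{3Q/(LT)}$, the last two terms sum to $4\sqrt{3QLT}\le7\sqrt{QLT}$, as claimed. Otherwise $\sqrt{3Q/(LT)}>D$, and $7\sqrt{QLT}$ exceeds the trivial bound $LDT$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

By an \emph{$(N,k)$-booster} we mean any randomized algorithm that knows all the parameters and accesses $\F$ only through copies of the weak learner. It may run these copies in any way on the examples seen so far. Before committing to $y_t$, it obtains at most $N$ weak predictions on $x_t$ in that round. Afterwards it makes at most $k$ noisy evaluations of $\ell_t$, at points that it may choose adaptively. Its running time and its rule for forming $y_t\in\Y$ are unrestricted.

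\begin{theorem}\label{thm:lower}
Let $\Y=\frac D2\B\subset\reals^d$, $\gamma\in(0,1]$, $M\ge LD$ and $R\ge\gamma D\sqrt T$. For every $(N,k)$-booster there are a class $\F$, a $(\gamma,R)$-weak learner, a function $f\in\F$, a noise distribution, and a fixed sequence of examples and losses as in Section \ref{sec:setting}, such that
\[
\Reg(f)\ge\frac1{1000}\min\left\{LDT,\ \frac{LDT}{\gamma\sqrt N}+\frac{LR}{\gamma}+\sqrt{\frac{dLMRT}{\gamma\sqrt k}}\right\}.
\]
If $0<\beta\le L/D$, there is also such an instance with $\beta$-smooth losses for which
\[
\Reg(f)\ge\frac1{320}\min\left\{\beta D^2T,\ (\beta T)^{1/3}\Big(\frac{dMR}{\gamma\sqrt k}\Big)^{2/3}\right\}.
\]
\end{theorem}

In this range of parameters, Theorems \ref{thm:main} and \ref{thm:lower} determine the minimax regret on the ball up to a factor $O(\sqrt\lambda)$. This factor is an absolute constant for $k=1$, and is $O(\log^{1/4}(2T/\gamma))$ for every $k$. We do not determine the optimal dependence on $\kappa$, or the optimal rate for smooth losses when the only evaluation is at the prediction.

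All the hard instances use losses of the form $G\psi_a(y-\theta)$, where
\[
\psi_a(z)=\sqrt{\|z\|^2+a^2}-a,\qquad\theta\in\Y,\qquad0<G\le L .
\]
Such a loss is convex, $G$-Lipschitz and $(G/a)$-smooth. It vanishes at $\theta$, and on $\Y$ it takes values in $[0,LD]\subseteq[0,M]$. Projection onto $\Y$ does not increase it, so the lower bounds also hold under the projection assumption of \cite{BH}.

The first construction limits what the booster can learn from the weak learner.

\begin{proposition}\label{prop:learners}
Under the hypotheses of Theorem \ref{thm:lower}, there is an instance with
\[
\Reg(f)\ge\frac{LDT}{320}\min\Big\{1,\frac1{\gamma\sqrt N}\Big\},
\]
even if $\ell_t$ is revealed in full after each prediction.
\end{proposition}

The second limits what it can learn from the loss values. It uses as many distinct examples as the weak learner can handle within regret $R$, each with its own hidden target.

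\begin{proposition}\label{prop:feedback}
Under the hypotheses of Theorem \ref{thm:lower}, write $\rho=R/\gamma$. Let $0<a\le D/2$ and $0<G\le L$ satisfy
\[
a\le\frac\rho T\qquad\text{or}\qquad Ga^2\le\frac{dM\rho}{T\sqrt{2k}} .
\]
Then there is an instance with $G$-Lipschitz, $(G/a)$-smooth losses and $\Reg(f)\ge GaT/80$, even if $N$ is unlimited and the booster knows $\F$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Denote the three summands in the first bound by $A_1,A_2,A_3$. Proposition \ref{prop:learners} gives regret at least $\min\{LDT,A_1\}/320$. Proposition \ref{prop:feedback}, applied with $G=L$ and
\[
a=\min\Bigg\{\frac D2,\ \max\bigg\{\frac\rho T,\ \sqrt{\frac{dM\rho}{LT\sqrt{2k}}}\bigg\}\Bigg\},
\]
gives regret at least $\min\{LDT,\max\{A_2,A_3\}\}/160$. The larger of these two quantities is at least $\min\{LDT,A_1+A_2+A_3\}/960$.

For the second bound, apply Proposition \ref{prop:feedback} with $a=\min\{D/2,(dM\rho/(\beta T\sqrt{2k}))^{1/3}\}$ and $G=\beta a\le L$. The losses are $\beta$-smooth, and the regret is at least $\beta a^2T/80$, which implies the claim.
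\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ADX} A.~Agarwal, O.~Dekel and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. \emph{COLT}, 2010.
\bibitem{Agg} V.~Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
\bibitem{BJLR} A.~Bakhtiari, K.~Jamieson, T.~Lattimore and L.~Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{BHKL} A.~Beygelzimer, E.~Hazan, S.~Kale and H.~Luo. Online gradient boosting. \emph{NeurIPS}, 2015.
\bibitem{BCHM} N.~Brukhim, X.~Chen, E.~Hazan and S.~Moran. Online agnostic boosting via regret minimization. \emph{NeurIPS}, 2020.
\bibitem{BH} N.~Brukhim and E.~Hazan. Online boosting with bandit feedback. \emph{ALT}, 2021. Numbering follows arXiv:2007.11975.
\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
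\bibitem{Cher} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21(1), 2018.
\bibitem{CO} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem{FKM} A.~Flaxman, A.~Kalai and H.~B.~McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem{GL} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{HM} E.~Hazan and E.~Minasyan. Faster projection-free online learning. \emph{COLT}, 2020.
\bibitem{HS} E.~Hazan and K.~Singh. Boosting for online convex optimization. \emph{ICML}, 2021.
\bibitem{NR} G.~Noarov and A.~Roth. Defensive boosting for online probabilistic forecasting. arXiv:2608.13554, 2026.
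\bibitem{SNNJ} A.~Saha, N.~Natarajan, P.~Netrapalli and P.~Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. \emph{ICML}, 2021.
\bibitem{Sha} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem{WGKT} J.~Weibel, P.~Gaillard, W.~Koolen and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

\begin{lemma}\label{lem:split}
Condition on everything that precedes the choice of $S_t$, including $\ell_t$. Then $(z_t,z_t')$ has the same distribution as $(z_t',z_t)$, and $\E\|z_t-z_t'\|^2\le2D^2/(\gamma^2N)$.
\end{lemma}

\begin{proof}
The set $S_t$ has the same distribution as its complement, which proves the first claim. Moreover,
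\[
z_t-z_t'=\frac2{\gamma N}\sum_{j=1}^{N/2}\epsilon_j(h_{t,2j-1}-h_{t,2j})
\]
for independent uniform signs $\epsilon_j$. The cross terms in the squared norm have mean zero, so its expectation is at most $\frac4{\gamma^2N^2}\cdot\frac N2\cdot D^2$.
\end{proof}

The next lemma is the constraint reduction of \cite{CO}, with the fixed coefficient $L$.

\begin{lemma}\label{lem:proj}
If $\|\mu\|\le L$ and $u\in\Y$, then $\ip{\mu}{p_t-u}\le\ip{\mu+Ln_t}{z_t-u}$.
\end{lemma}

\begin{proof}
The right side minus the left side equals
\[
\big(\ip{\mu}{z_t-p_t}+L\|z_t-p_t\|\big)+L\ip{n_t}{p_t-u}.
\]
The first term is nonnegative by Cauchy-Schwarz. The second is nonnegative because $p_t$ is the projection of $z_t$ onto a convex set that contains $u$.
\end{proof}

The following is a version of the standard reduction in \cite[Lemma 4.1]{CBL}.

\begin{lemma}\label{lem:replay}
Suppose that $\A$ satisfies the inequality of Definition \ref{def:weak} on every fixed sequence. Let $\A'$ be the algorithm that in round $t$ starts a new copy of $\A$ with fresh randomness, feeds it $(x_s,c_s)_{s<t}$, and returns its output on $x_t$. Then $\A'$ is a $(\gamma,R)$-weak learner.
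\end{lemma}

\begin{proof}
Let $\bar h_t$ be the expected output of $\A$ on the fixed input $x_1,c_1,\dots,x_{t-1},c_{t-1},x_t$. By hypothesis, $\sum_t\ip{c_t}{\bar h_t-\gamma f(x_t)}\le R$ for every sequence, and hence for every realization of an adaptive one. The randomness that $\A'$ uses in round $t$ is independent of $(x_s,c_s)_{s\le t}$. Its output $h_t$ therefore satisfies $\E\ip{c_t}{h_t}=\E\ip{c_t}{\bar h_t}$.
\end{proof}

For $W>0$, let $\nu_W$ be the probability density that equals $\frac1W\cos^2(\frac{\pi w}{2W})$ on $[-W,W]$ and zero elsewhere. It is symmetric and continuously differentiable on $\reals$. For $w\sim\nu_W$, the score $\nu_W'(w)/\nu_W(w)$ has mean zero and second moment
\begin{equation}\label{eq:fisher}
\int_{-W}^W\frac{\pi^2}{W^3}\sin^2\Big(\frac{\pi w}{2W}\Big)\,dw=\frac{\pi^2}{W^2}.
\end{equation}
The last lemma is the van Trees argument \cite{GL}, written out for adaptively chosen observations.

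\begin{lemma}\label{lem:trees}
Let $\theta\in\reals^{d'}$ have independent coordinates with density $\nu_{a/\sqrt{d'}}$, so that $\|\theta\|\le a$. Suppose that we observe
\[
o_j=\phi_j(\theta;o_1,\dots,o_{j-1})+w_j,\qquad j=1,\dots,s,
\]
where the $w_j\sim\nu_W$ are independent of each other and of $\theta$. Suppose that each $\phi_j$ is measurable and continuously differentiable in $\theta$, with $\|\nabla_\theta\phi_j\|\le G$. If $sG^2a^2\le(d'W)^2$, then every estimator $y=y(o_1,\dots,o_s)$ satisfies $\E[\psi_a(y-\theta)]\ge a/80$.
\end{lemma}

\begin{proof}
Projecting $y$ onto $a\B$ does not increase $\|y-\theta\|$, so we may assume $\|y\|\le a$. Write $\nu=\nu_{a/\sqrt{d'}}$. The joint density of $\theta$ and $o=(o_1,\dots,o_s)$ is
\[
P(\theta,o)=\prod_{i=1}^{d'}\nu(\theta_i)\prod_{j=1}^s\nu_W\big(o_j-\phi_j(\theta;o_1,\dots,o_{j-1})\big).
\]
For fixed $o$, this is a continuously differentiable and compactly supported function of $\theta$. It is nonnegative, so its gradient vanishes wherever $P=0$. Where $P>0$, define
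\[
V=\frac{\nabla_\theta P}{P}=\Big(\frac{\nu'(\theta_i)}{\nu(\theta_i)}\Big)_{i\le d'}-\sum_{j=1}^s\frac{\nu_W'(w_j)}{\nu_W(w_j)}\nabla_\theta\phi_j .
\]
The $j$th summand has mean zero given $\theta,w_1,\dots,w_{j-1}$. The $s+1$ terms are therefore orthogonal, and \eqref{eq:fisher} gives
\[
\E\|V\|^2\le\frac{\pi^2d'^2}{a^2}+\frac{\pi^2sG^2}{W^2}\le\frac{2\pi^2d'^2}{a^2}.
\]
Integrating by parts in $\theta$ for each fixed $o$,
\[
\E\ip{y-\theta}{V}=\iint\ip{y(o)-\theta}{\nabla_\theta P}\,d\theta\,do=d'\iint P\,d\theta\,do=d' .
\]
By Cauchy-Schwarz, $\E\|y-\theta\|^2\ge a^2/(2\pi^2)$. Finally, for $\|z\|\le2a$ we have
\[
\psi_a(z)=\frac{\|z\|^2}{\sqrt{\|z\|^2+a^2}+a}\ge\frac{\|z\|^2}{4a}.
\]
Hence $\E[\psi_a(y-\theta)]\ge a/(8\pi^2)\ge a/80$.
\end{proof}

\section{Boosting with One Stochastic Gradient: Proofs}

\subsection{Proof of Lemma \ref{lem:weak}}

\begin{proof}
Fix $i$. Let $\xi$ collect all the randomness other than that of $\A_i$: the randomness of the adversary, the other learners, the sets $S_t$ and the oracle. Then $\xi$ is independent of the randomness of $\A_i$.

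By induction on $t$, everything exchanged in rounds $1,\dots,t-1$ is a function of $\xi$ and $h_{1,i},\dots,h_{t-1,i}$. The same is then true of $x_t$, $\ell_t$, $S_t$, and $h_{t,j}$ for all $j\ne i$. If $i\in S_t$, then $c_{t,i}=0$. If $i\notin S_t$, then $z_t$, $p_t$, $n_t$ and $g_t$ are computed without $h_{t,i}$. In both cases $(x_t,c_{t,i})$ is a function of $\xi$ and $h_{1,i},\dots,h_{t-1,i}$. Definition \ref{def:weak} therefore gives
\[
\E\Big[\sum_{t=1}^T\ip{c_{t,i}}{h_{t,i}-\gamma f(x_t)}\Big]\le R .
\]
Exactly $N/2$ indices lie outside $S_t$, so
\[
\sum_{i=1}^N\ip{c_{t,i}}{h_{t,i}-\gamma f(x_t)}=\frac{\gamma N}{2(\tau+L)}\ip{g_t+Ln_t}{z_t'-f(x_t)} .
\]
Summing the $N$ inequalities and multiplying by $2(\tau+L)/(\gamma N)$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:linear}}

\begin{proof}
Write $u_t=f(x_t)\in\Y$. By Lemma \ref{lem:proj},
\begin{align*}
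\ip{\mu_t}{p_t-u_t}&\le\ip{\mu_t+Ln_t}{z_t-u_t}\\
&=\ip{\mu_t+Ln_t}{z_t-z_t'}+\ip{g_t+Ln_t}{z_t'-u_t}+\ip{\mu_t-g_t}{z_t'-u_t}.
\end{align*}
The first term is at most $2L\|z_t-z_t'\|$. By Lemma \ref{lem:split} and Jensen's inequality, its expectation is at most $2\sqrt2\,LD/(\gamma\sqrt N)\le3LD/(\gamma\sqrt N)$. The expected sum of the second terms is bounded by Lemma \ref{lem:weak}.

In the third term, $z_t'-u_t$ is determined before the oracle call. Its norm is at most $D/\gamma+D$, because $\Y\subseteq D\B$. By Assumption \ref{as:oracle}, the expectation of this term is at most $(1+\gamma)Db/\gamma$. Summing over $t$ completes the proof.
\end{proof}

\section{Boosting with Bandit Feedback: Proofs}

\subsection{Proof of Lemma \ref{lem:estimator}}

\begin{proof}
We condition on everything that precedes the oracle call, and drop the index $t$. The loss is differentiable at almost every point $\omega$ of the ball, with $\|\nabla\ell(\omega)\|\le L$. Hence $\|\mu\|\le L$.
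\begin{enumerate}
\item The bound $\|g\|\le\tau$ holds by construction. Let $\sigma=2dM/\delta$. The vector $\bar g$ is the average of $k$ independent vectors of norm at most $\sigma$. Each has mean $\mu$, by Lemma \ref{lem:fkm} and because the noise is independent with mean zero. If $\lambda=\sqrt k$, then $\tau\ge\sigma$, so $g=\bar g$ and there is no bias.

Otherwise $\lambda=1+\alpha_0$, where $\alpha_0=\sqrt{2\ln(2+(1+\gamma)DT/R)}\ge1$. Independence gives $\E\|\bar g-\mu\|\le\sigma/\sqrt k$. Changing one of the $k$ vectors changes $\|\bar g-\mu\|$ by at most $2\sigma/k$, so McDiarmid's inequality gives
\[
\Pr\Big[\|\bar g-\mu\|>(1+\alpha)\frac{\sigma}{\sqrt k}\Big]\le e^{-\alpha^2/2}\qquad\text{for all }\alpha\ge0 .
\]
We have $\|g-\bar g\|=(\|\bar g\|-\tau)_+\le(\|\bar g-\mu\|-\lambda\sigma/\sqrt k)_+$. Integrating the tail bound,
\[
\|\E g-\mu\|\le\E\|g-\bar g\|\le\frac{\sigma}{\sqrt k}\int_{\alpha_0}^\infty e^{-\alpha^2/2}\,d\alpha\le\frac{\sigma}{\sqrt k}e^{-\alpha_0^2/2}\le\frac{\sigma}{\sqrt k}\cdot\frac{R}{(1+\gamma)DT}.
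\]

\item For almost every $\omega$ in the ball, the Lipschitz bound and convexity give
\[
\ell(y)-\ell(u)\le L\Delta+\ip{\nabla\ell(\omega)}{\omega-u}\le2L\Delta+\ip{\nabla\ell(\omega)}{p-u}.
\]
Averaging over $\omega$ proves the claim.

\item Smoothness gives $\ell(p)\le\ell(\omega)+\ip{\nabla\ell(\omega)}{p-\omega}+\beta\Delta^2/2$. Convexity gives $\ell(u)\ge\ell(\omega)+\ip{\nabla\ell(\omega)}{u-\omega}$. Subtract the second inequality from the first, and average over $\omega$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Proposition \ref{prop:outside}}

\begin{proof}
The ball $p_t+\delta\B$ lies in the domain $\Y+\delta\B$ of the loss, so \eqref{eq:master} holds. Lemma \ref{lem:estimator}(2), with $y=p_t$ and $\Delta=\delta$, shows that the regret exceeds the left side of \eqref{eq:master} by at most $2\delta LT$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

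\begin{proof}
As in the proof of Theorem \ref{thm:main}, the ball $q_t+\delta\B$ lies in $\Y$ and within distance $\Delta=\kappa\delta$ of $p_t$. By \eqref{eq:master} and Lemma \ref{lem:estimator}(3),
\[
\Reg(f)\le\frac{3LDT}{\gamma\sqrt N}+\frac{4LR}{\gamma}+\frac{6Q}{\Delta}+\frac{\beta\Delta^2T}{2}.
\]
For $\Delta=\min\{D,(6Q/(\beta T))^{1/3}\}$, the last two terms sum to at most $6Q/D+\frac32(6Q)^{2/3}(\beta T)^{1/3}$. The claim follows because $\frac32\cdot6^{2/3}<5$.
\end{proof}

\section{Lower Bounds: Proofs}

In both proofs we draw the hidden targets at random and bound the regret on average over them. Some fixed choice of targets then attains the bound.

\subsection{Proof of Proposition \ref{prop:learners}}

\begin{proof}
Set $a=\frac D4\min\{1,1/(\gamma\sqrt N)\}$, and draw independent scalars $\theta_1,\dots,\theta_T$ from $\nu_a$. Let $e_1$ be the first basis vector, and define
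\[
\X=\{1,\dots,T\},\quad x_t=t,\quad f(t)=\theta_te_1,\quad\F=\{f\},\quad\ell_t(y)=L\psi_a(y-\theta_te_1).
\]
On example $x$, the weak learner ignores its history and outputs $(\gamma\theta_x+w)e_1$, with a fresh $w\sim\nu_{D/4}$. This output lies in $\Y$ and has mean $\gamma f(x)$. For every fixed choice of targets, the expectation in Definition \ref{def:weak} is therefore zero.

Fix $t$. Condition on the booster's randomness, the other targets, and the weak learner's noise on other examples. Then $y_t$ is a function of at most $N$ observations $\gamma\theta_t+w_j$. Apply Lemma \ref{lem:trees} to the first coordinate of $y_t$, with $d'=1$, $s=N$, $G=\gamma$ and $W=D/4$. Its hypothesis $N\gamma^2a^2\le D^2/16$ holds by the choice of $a$. The other coordinates of $y_t$ can only increase the loss, so $\E[\ell_t(y_t)]\ge La/80$. Since $\ell_t(f(x_t))=0$, the regret is at least $LaT/80$.
\end{proof}

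\subsection{Proof of Proposition \ref{prop:feedback}}

\begin{proof}
Let $m=\lfloor\rho^2/(a^2T)\rfloor$. Since $\rho\ge D\sqrt T$, we have $m\ge1$, and hence $m\ge\rho^2/(2a^2T)$. Let $\X=\{1,\dots,m\}$, and let $\F$ be the set of all functions from $\X$ to $a\B$.

\emph{The weak learner.} For each example, run a separate instance of projected online gradient descent on $a\B$, starting at the origin, with step size $\eta=a\sqrt{m/T}$. On an example that occurs $T_x$ times, this instance has regret at most $a^2/(2\eta)+\eta T_x/2$ for every sequence of loss vectors in $\B$ \cite{Zin}. The total regret is at most $a\sqrt{mT}\le\rho$. Multiplying the outputs by $\gamma$ gives a $(\gamma,R)$-weak learner. It is deterministic and does not depend on the targets chosen below, so the booster could simulate it.

\emph{The losses.} Draw independent targets $\theta_1,\dots,\theta_m\in\reals^d$, each with independent coordinates from $\nu_{a/\sqrt d}$. Let $x_t$ cycle through $1,\dots,m$, let $\ell_t(y)=G\psi_a(y-\theta_{x_t})$, and let the noise have density $\nu_M$. The function $f(x)=\theta_x$ belongs to $\F$ and has zero loss.

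\emph{The regret.} We may assume that the booster makes exactly $k$ evaluations in every round. Fix $t$, and write $x=x_t$. Condition on the booster's randomness, the other targets, and the noise in rounds with other examples. Then $y_t$ is a function of the $s=k\lfloor(t-1)/m\rfloor$ earlier evaluations made on example $x$. The $j$th of these has the form $G\psi_a(y^{(j)}-\theta_x)+w_j$, where the point $y^{(j)}$ is a function of the preceding $j-1$ values. The gradient of $G\psi_a(y^{(j)}-\theta_x)$ with respect to $\theta_x$ has norm at most $G$.

If $a\le\rho/T$, then $m\ge T$ and $s=0$. Otherwise the second condition of the proposition holds, and
\[
sG^2a^2\le\frac{kT}{m}G^2a^2\le\frac{2kT^2(Ga^2)^2}{\rho^2}\le(dM)^2 .
\]
In both cases Lemma \ref{lem:trees} applies with $d'=d$ and $W=M$, and gives $\E[\ell_t(y_t)]\ge Ga/80$. Summing over $t$ completes the proof.
\end{proof}

\end{document}
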